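\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{On the central limit theorem in total variation\\ for the joint law of the eigenvalues\\ of a random hierarchical Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L_C$ be a homogeneous hierarchical Laplacian on an ultrametric measure space $(X,m)$. We multiply each coupling $C(B)$ by $1+\varepsilon(B)$, where the $\varepsilon(B)$ are i.i.d., their support is an interval in $(-1,1)$ and their density has bounded variation. We compare the unordered set of all perturbed eigenvalues of a fixed level in a large ball with an independent sample from the density of states. The two laws are mutually contiguous if the series $\sum C(B)^2m(B)$, taken over the ancestors of a ball, converges. Otherwise they are asymptotically singular. In the first case we identify the limit of the likelihood ratio, and show that the total variation distance and the relative entropy converge to those of two explicit Gaussian measures. For the $p$-adic derivative of any order $\alpha>0$ we prove the total variation theorem and contiguity, the sample now being drawn from a law with $\lfloor 1/(2\alpha)\rfloor$ random parameters. As an application we determine the information contained in the high energy part of its spectrum on $\mathbb{Z}_p$.
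\end{abstract}

\section{Introduction}

Hierarchical models go back to Dyson's work \cite{Dyson} on one-dimensional ferromagnets. The operator associated with them, the hierarchical Laplacian $L$, has a complete system of compactly supported eigenfunctions. In the homogeneous case each level of the hierarchy contributes one eigenvalue of infinite multiplicity, see \cite{BGPW} and \cite{BK}. When the couplings of $L$ are multiplied by independent random factors, as in \cite{BGMS}, this eigenvalue spreads into a band of dependent random eigenvalues.

Two kinds of limit theorems have been proved for the $n$ eigenvalues of a band which belong to a large ball. Suppose that the couplings decay as the volume to the power $-\alpha$ and that the noise has a bounded density. For $\alpha>1$ the number of eigenvalues in a window of length of order $1/n$ is asymptotically Poisson, see \cite{BGMS} and \cite{BBP}. For $\alpha\geq 1/2$ the arithmetic mean of the eigenvalues is asymptotically normal \cite{BGMS}. Bendikov and Cygan \cite{BC} proved the latter statement in total variation and in relative entropy, with rates. For the $p$-adic derivative $\mathcal{D}^\alpha$ with $\alpha<1/2$ they obtained convergence in total variation to a non-Gaussian limit.

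Each of these results concerns a single statistic. In this paper we treat the joint law of all $n$ eigenvalues, up to the edges of the band. Assume that the support of the noise is an interval and that its density has bounded variation. Theorem \ref{main} is a dichotomy valid for every homogeneous hierarchical Laplacian. If $\sum C(B)^2m(B)$ diverges along the ancestors of a ball, the eigenvalues can be distinguished from any i.i.d.\ sample. If it converges, then a property of the unordered eigenvalues holds with probability tending to one if and only if it does so for an independent sample from the density of states. Moreover, the likelihood ratio of the two laws is asymptotically that of two Gaussian measures, evaluated at the normalized power sums of the eigenvalues. One consequence is Poisson approximation in total variation on every set which carries $o(n)$ eigenvalues on average.

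For $\mathcal{D}^\alpha$ the series converges when $\alpha>1/2$, that is, when the spectral dimension $2/\alpha$ is less than four. Theorem \ref{padic} covers all $\alpha>0$. It shows that contiguity is restored once the density of states is deformed by $\lfloor 1/(2\alpha)\rfloor$ random parameters. For $\alpha<1/2$ the first parameter is, up to normalization, the non-Gaussian limit from \cite{BC}. By Theorem \ref{tail}, the parameters with index less than $1/(2\alpha)$ generate the high energy $\sigma$-field of the spectrum on $\mathbb{Z}_p$. Unlike \cite{BC}, we do not obtain rates of convergence.

The main step of the proofs is that finitely many power sums form an approximately sufficient statistic, uniformly in $n$. It builds on the method by which Han and Niles-Weed \cite{HNW} bounded the $\chi^2$-distance between a shuffled sample of independent variables and its i.i.d.\ counterpart. The value $\alpha=1/2$ is the threshold of Kesten and Stigum \cite{KS}. Weak limit theorems for linear statistics of related branching models are proved in \cite{AM} and \cite{BD}, and the information carried by an unordered generation with finitely many types is studied in \cite{MP}. Our deformation is analogous to the expansion of Ho and Hsing \cite{HH} for empirical processes with long memory. Theorem \ref{tail} is in the spirit of Lootgieter's description \cite{Loot} of the tail $\sigma$-field of a Galton--Watson process, see also \cite{KW}.

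\section{Preliminaries}\label{prelim}

\paragraph{Hierarchical Laplacian.}
Let $X$ be a proper non-compact ultrametric space with a Radon measure $m$. We consider balls of positive measure and write $B'$ for the parent of a ball $B$. Let $C(B)>0$ be such that the sums $\lambda(B)=\sum_{T\supseteq B}C(T)$ are finite. The operator
\[
L_Cf(x)=\sum_{B\ni x}C(B)\Big(f(x)-\frac{1}{m(B)}\int_Bf\,dm\Big)
\]
has the complete system of eigenfunctions $\mathbf{1}_B/m(B)-\mathbf{1}_{B'}/m(B')$, with eigenvalues $\lambda(B')$, see \cite{BGPW} and \cite{BK}. We assume that $L_C$ is \emph{homogeneous}: some transitive group of isometries preserves $m$ and $C$.

The balls of a given diameter form a \emph{horocycle}. Fix a horocycle $H_0$ of non-singleton balls. For $B\in H_0$ let $B=B_0\subset B_1\subset\ldots$ be its successive ancestors, and let $H_k$ be the horocycle of $B_k$. On $H_k$ the function $C$ has a constant value $C_k$, and each ball has the same number $n_k\geq2$ of successors. We normalize $m$ so that $m(B_k)=v_k=n_1\cdots n_k$, $v_0=1$, and we set $\lambda_0=\sum_{k\geq0}C_k$ and $a_k=C_k/\lambda_0$.

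\paragraph{Random perturbations.}
Throughout the paper $\{\varepsilon(B)\}$ are i.i.d.\ random variables which take values in a compact subset of $(-1,1)$ and have a bounded density. Symmetry is not required. The operator $L^\omega$ with couplings $C(B)(1+\varepsilon(B))$ has, for $B\in H_0$, the eigenvalue
\[
\lambda(B,\omega)=\lambda_0(1+U(B)),\qquad U(B)=\sum_{k\geq0}a_k\varepsilon(B_k)=a_0\varepsilon(B)+Y(B).
\]
Let $g$ be the density of $a_0\varepsilon(B)$ and let $\nu'$ be the law of $Y(B)$. The law $\nu$ of $U(B)$ has the bounded density $\rho=g*\nu'$, the (normalized) \emph{density of states}. Unless stated otherwise, $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. We shall use the following irreducibility condition.
\begin{itemize}
\item[(I)] There is no Borel set $E$ with $0<\nu(E)<1$ such that $\mathbf{1}_E(U(B))$ is a.s.\ a function of $Y(B)$.
\end{itemize}
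Condition (I) holds if the support of $\varepsilon(B)$ is an interval. Indeed, the support of $\nu'$ is then connected, so the continuous function $y\mapsto\int_Eg(x-y)\,dx$ is constant on it as soon as it takes only the values $0$ and $1$ there.

\paragraph{Spectral configuration.}
For a ball $O\in H_N$ we write $n=v_N$ and
\[
\xi_N=\sum_{B\in H_0:\,B\subseteq O}\delta_{U(B)} .
\]
We identify such counting measures with unordered $n$-tuples of points of $[-1,1]$. The law of an unordered sample of $n$ independent points with law $\mu$ is denoted by $\mu^n$.

The Appell polynomials of $\nu$ are defined by $e^{tx}/\E e^{tU(B)}=\sum_{j\geq 0}A_j(x)t^j/j!$. The polynomial $A_j$ is monic of degree $j$, and for $j\geq1$ we have $A_j'=jA_{j-1}$ and $\nu(A_j)=0$. Hence $\xi(A_1),\ldots,\xi(A_r)$ carry the same information as the first $r$ power sums of an $n$-tuple $\xi$. Every symmetric polynomial of degree at most $r$ is a function of them. We denote by $\gamma$ the centered Gaussian measure on $\mathbb{R}^{\mathbb{N}}$ with covariance $(\nu(A_iA_j))_{i,j\geq1}$.

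\paragraph{Distances and contiguity.}
We write $\Vert\cdot\Vert_{TV}$ for the total variation norm, so that mutually singular laws are at distance $2$. The relative entropy $D(P\Vert Q)$ is taken with natural logarithms. A sequence $P_N$ is \emph{contiguous} to $Q_N$ if $Q_N(E_N)\to0$ implies $P_N(E_N)\to0$.

The first lemma reduces our theorems to two properties. It involves a parameter $\vartheta$ in a standard Borel space, which will be needed only in Section \ref{example}. Let $P_N$ and $Q_N$ be laws of pairs $(\vartheta,\xi)$ with the same first marginal $\pi_N$. Suppose that $Q_N=\pi_N(d\vartheta)\mu_{N,\vartheta}^n(d\xi)$, and let $Z_N=(Z_{N,j})_{j\geq1}$ be of the form
\[
Z_{N,j}(\vartheta,\xi)=n^{-1/2}\xi(A_j)-c_{N,j}(\vartheta).
\]
We say that a finite signed measure has \emph{order $r$} if it equals $H(\vartheta,\xi)\,\pi(d\vartheta)\mu_{N,\vartheta}^n(d\xi)$ for some finite measure $\pi$, where $H$ depends on $\xi$ only through the first $r$ power sums. We write $Z_N^r$ for the first $r$ coordinates of $Z_N$, and $\gamma_r$ for the corresponding marginal of $\gamma$. A \emph{cylinder function} is a bounded Borel function of finitely many coordinates.

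\begin{lemma}\label{transfer}
Let $\gamma^*$ be a centered Gaussian measure on $\mathbb{R}^{\mathbb{N}}$ with non-degenerate marginals $\gamma_r^*$. Assume that
\begin{enumerate}
\item[(a)] for each $r$, the laws of $(\vartheta,Z_N^r)$ under $P_N$ and $Q_N$ are within $o(1)$ in total variation of $\pi_N\otimes\gamma_r^*$ and $\pi_N\otimes\gamma_r$ respectively;
\item[(b)] the upper limit $\delta_r$, as $N\to\infty$, of the total variation distance from $P_N$ to the measures of order $r$ tends to $0$ as $r\to\infty$.
\end{enumerate}
Then $\gamma^*$ and $\gamma$ are equivalent, $P_N$ and $Q_N$ are mutually contiguous, and for every cylinder function $F$
\begin{equation}\label{CLT}
\lim_{N\to\infty}\Vert P_N-F(Z_N)Q_N\Vert_{TV}=\Vert\gamma^*-F\gamma\Vert_{TV}.
\end{equation}
\end{lemma}

The right-hand side of \eqref{CLT} is small when $F$ is close to $G=d\gamma^*/d\gamma$ in $L^1(\gamma)$. Thus \eqref{CLT} describes $P_N$ up to an arbitrarily small error in total variation.

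\medskip
\begin{proof}
Measures of order $r$ form a linear space, and taking the image under $(\vartheta,\xi)\mapsto(\vartheta,Z_N^r)$ preserves their norm. For other measures it does not increase the norm. Let $F$ depend on the first $r$ coordinates. By (a), for all $r'\geq r$,
\begin{align*}
\Vert\gamma^*_{r'}-F\gamma_{r'}\Vert_{TV}&\leq\liminf\Vert P_N-F(Z_N)Q_N\Vert_{TV}\\
&\leq\limsup\Vert P_N-F(Z_N)Q_N\Vert_{TV}\leq\Vert\gamma_r^*-F\gamma_r\Vert_{TV}+2\delta_r .
\end{align*}
As $r'\to\infty$ the first term increases to $\Vert\gamma^*-F\gamma\Vert_{TV}$. Since $r$ can be taken arbitrarily large, we get \eqref{CLT}. Taking for $F$ truncations of $d\gamma_r^*/d\gamma_r$, we see that the singular part of $\gamma^*$ has mass at most $2\delta_r$. Hence $\gamma^*\ll\gamma$. By the Feldman--H\'ajek theorem \cite{Bog} two Gaussian measures are equivalent or singular, so $G>0$ $\gamma$-a.e.

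The inequality $P_N(E_N)\leq\Vert F\Vert_\infty Q_N(E_N)+\Vert P_N-F(Z_N)Q_N\Vert_{TV}$ shows that $P_N$ is contiguous to $Q_N$. Conversely, let $P_N(E_N)\to0$. For $F\geq0$ and $c>0$ we obtain
\[
\limsup Q_N(E_N)\leq\gamma(F<c)+c^{-1}\Vert G-F\Vert_{L^1(\gamma)}\leq\gamma(G<2c)+2c^{-1}\Vert G-F\Vert_{L^1(\gamma)}.
\]
It remains to let $F\to G$ and then $c\to0$.
\end{proof}

\paragraph{Power sums of independent variables.}
Property (a) will be derived from the following local limit theorem. Its proof is the classical Fourier argument.

\begin{lemma}\label{local}
Let $X_1,\ldots,X_n$ be independent, with values in $[-1,1]$ and with densities bounded by $M$. Let $A=(A_1,\ldots,A_r)$, and let $\Gamma$ be the covariance matrix of $S=n^{-1/2}\sum_i(A(X_i)-\E A(X_i))$. Then
\[
cI\leq\Gamma\leq CI\quad\text{and}\quad\Vert\Law(S)-\mathcal{N}(0,\Gamma)\Vert_{TV}\leq Cn^{-c},
\]
where $c,C>0$ depend only on $M$ and $A$.
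\end{lemma}

\begin{proof}
The map $(x_1,\ldots,x_r)\mapsto\sum_kA(x_k)$ is at most $r!$-to-one, with Jacobian $\pm r!\prod_{k<l}(x_l-x_k)$. The absolute value of the Jacobian to the power $-1/r^2$ is integrable over $[-1,1]^r$. Therefore the sum of $r$ independent copies of $A(X_i)$ has a density which is supported in a fixed ball and has norm at most $C$ in $L^{1+1/r^2}$. Let $\Phi_i$ be the characteristic function of $A(X_i)$. The Hausdorff--Young inequality gives $\int|\Phi_i|^k\leq C$ for an integer $k=k(r)$.

The difference $R$ of two independent such sums has a density with the same two properties. The part of a fixed ball on which $1-\cos(t\cdot x)<c\min\{1,|t|^2\}$ has volume $O(\sqrt c)$, uniformly in $t$. By H\"older's inequality, for small $c$ it contains $R$ with probability at most $1/2$. Since $1-|\Phi_i(t)|^{2r}=\E(1-\cos(t\cdot R))$, we get
\[
|\Phi_i(t)|\leq\exp(-c\min\{1,|t|^2\}).
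\]
In particular $\Gamma\geq cI$. The upper bound on $\Gamma$ is clear.

Let $\Phi$ be the characteristic function of $S$ and put $t_0=n^{1/(4r+12)}$. For $|t|\leq t_0$ we compare the factors of $\Phi$ with Gaussian ones and obtain $|\Phi(t)-e^{-\Gamma t\cdot t/2}|\leq C|t|^3/\sqrt n$. For $t_0\leq|t|\leq\sqrt n$ we have $|\Phi(t)|\leq e^{-c|t|^2}$. If $n\geq k$, H\"older's inequality bounds the integral of $|\Phi|$ over $|t|\geq\sqrt n$ by $Cn^{r/2}e^{-c(n-k)}$. By Fourier inversion the two densities differ by at most $Cn^{-1/4}$. Chebyshev's inequality now bounds the total variation distance by $C(u^rn^{-1/4}+u^{-2})$ for every $u\geq1$, and the result follows.
\end{proof}

\paragraph{Unordered samples.}
Let $\mu$ be a probability measure on $[-1,1]$. In this paragraph norms refer to $L^2(\mu)$ and its tensor powers, and $\Pi_l$ is the orthogonal projection onto the polynomials of degree at most $l$. Let $1+\phi_1,\ldots,1+\phi_n\in L^2(\mu)$ be probability densities. We draw independently one point from each of them and denote by $\mathcal{L}$ the density of the unordered sample with respect to $\mu^n$. We set
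\[
h=\frac1{\sqrt n}\sum_{i=1}^n\phi_i,\qquad T=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i,
\]
and regard $T$ as an operator on $L^2(\mu)$. For $h=0$ the first assertion below, and the way of proving it, are due to Han and Niles-Weed \cite{HNW}. We extend their argument to $h\neq0$ and derive from it a polynomial approximation.

\begin{lemma}\label{perm}
Let $M\geq1$ and $0<\tau<1$. Suppose that $\Vert h\Vert^2+\tr T\leq M$ and $\Vert T\Vert\leq\tau$. Then $\Vert\mathcal{L}\Vert_{L^2(\mu^n)}\leq C(M,\tau)$. For each $\delta>0$ there are $\delta'>0$ and $k_0$, depending only on $M,\tau,\delta$, such that if
\begin{equation}\label{tails}
\Vert(I-\Pi_l)h\Vert^2+\frac1n\sum_i\Vert(I-\Pi_l)\phi_i\Vert^2\leq\delta',
\end{equation}
then $\mathcal{L}$ is within $\delta$ in $L^2(\mu^n)$ of a symmetric polynomial of degree at most $k_0l$.
\end{lemma}

\begin{proof}
We average $\prod_j(1+\phi_{\sigma(j)}(x_j))$ over all permutations $\sigma$ and expand the product:
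\[
\mathcal{L}(x)=\sum_{E\subseteq\{1,\ldots,n\}}\Psi_{|E|}(x_E),\qquad
\Psi_k=\frac{(n-k)!}{n!}\sum_{i_1,\ldots,i_k\ \mathrm{distinct}}\phi_{i_1}\otimes\cdots\otimes\phi_{i_k}.
\]
The terms are orthogonal because $\mu(\phi_i)=0$. Thus $\Vert\mathcal{L}\Vert^2=\sum_k\binom nk\Vert\Psi_k\Vert^2$. For $\kappa>0$ let $T_\kappa=T+\kappa\,h\otimes h$. We claim that for arbitrary vectors $\phi_i\in L^2(\mu)$ and any $b>0$ with $b\Vert T_\kappa\Vert<1$,
\begin{equation}\label{key}
\sum_{k=0}^n\frac{b^k}{\sqrt{k+1}}\binom nk\Vert\Psi_k\Vert^2\leq e^{1+1/\kappa}\det(I-bT_\kappa)^{-1}.
\end{equation}

Let $(z_i)$ be a circularly symmetric complex Gaussian vector with $\E z_i\overline{z_j}=\mu(\phi_i\phi_j)$, and let $e_k(z)$ be its elementary symmetric polynomials. Wick's formula gives $\E|e_k(z)|^2=k!\binom nk^2\Vert\Psi_k\Vert^2$. The quadratic form
\[
s=\frac1n\sum_i|z_i|^2+\frac\kappa n\Big|\sum_iz_i\Big|^2
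\]
satisfies $\E e^{bs}=\det(I-bT_\kappa)^{-1}$. For $t\in\mathbb{C}$ we have $2|t\sum z_i|\leq1/\kappa+\kappa|t\sum z_i|^2$, so the inequality of arithmetic and geometric means yields
\[
\prod_i|1+tz_i|^2\leq\Big(1+\frac1{\kappa n}+|t|^2s\Big)^n\leq e^{1/\kappa}(1+|t|^2s)^n.
\]
Cauchy's estimate, optimized over $|t|$, gives
\[
|e_k(z)|^2\leq e^{1/\kappa}\frac{n^n}{k^k(n-k)^{n-k}}\,s^k\leq e^{1+1/\kappa}\sqrt{k+1}\binom nks^k.
\]
In the last step we used that $k!e^k/k^k$ increases with $k$ and does not exceed $e\sqrt{k+1}$. Taking expectations and summing over $k$ we obtain \eqref{key}.

Now let $\kappa=(1-\tau)/(2M)$ and $\tau_1=(1+\tau)/2$, so that $\Vert T_\kappa\Vert\leq\tau_1$ and $\tr T_\kappa\leq M$. Fix $b>1$ with $b^2\tau_1<1$. Since
\[
\det(I-bT_\kappa)^{-1}\leq\exp\frac{b\tr T_\kappa}{1-b\Vert T_\kappa\Vert},
\]
the first assertion follows from \eqref{key}.

For the second one, let $R>1$ and $J=\Pi_l+R(I-\Pi_l)$. By \eqref{tails} the Hilbert--Schmidt norm of $(J-I)T_\kappa^{1/2}$ is at most $R\sqrt{\delta'}$. If $\delta'$ is small in terms of $R,M,\tau$, then $\Vert JT_\kappa J\Vert\leq b\tau_1$ and $\tr JT_\kappa J\leq2M$. Applying \eqref{key} to the vectors $J\phi_i$ we get
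\[
\sum_k\frac{b^k}{\sqrt{k+1}}\binom nk\Vert J^{\otimes k}\Psi_k\Vert^2\leq C(M,\tau).
\]
The norm $\Vert J^{\otimes k}\Psi_k\Vert$ dominates both $\Vert\Psi_k\Vert$ and $R\Vert\Psi_k-\Pi_l^{\otimes k}\Psi_k\Vert$. As $\Pi_l$ preserves means, orthogonality gives
\[
\Big\Vert\mathcal{L}-\sum_{|E|\leq k_0}\big(\Pi_l^{\otimes|E|}\Psi_{|E|}\big)(x_E)\Big\Vert^2\leq C'(M,\tau)\big(R^{-2}+b^{-k_0/2}\big).
\]
We choose $R$ and $k_0$ large, and then $\delta'$ small.
\end{proof}

\paragraph{Conditioning on the ancestors.}
Let $\mathbf{y}=(y_1,\ldots,y_n)$ list the values $Y(B)$ for $B\in H_0$, $B\subseteq O$. Given $\mathbf{y}$, the variables $U(B)$ are independent with densities $g(\cdot-y_i)$. We denote the conditional law of $\xi_N$ by $P_{\mathbf{y}}$. The empirical distribution of $\mathbf{y}$ converges weakly in probability to $\nu'$. Indeed, $Y(B)$ is within $\sum_{k>l}a_k$ of its truncation at level $l$, and the truncations belonging to different balls of $H_l$ are independent.

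The function $y\mapsto\int_{\{\rho=0\}}g(x-y)\,dx$ is continuous and has $\nu'$-mean zero. Hence for $y$ in the support of $\nu'$ the function $f_y=g(\cdot-y)/\rho$ is a probability density with respect to $\nu$. The operator $K\psi(y)=\int f_y\psi\,d\nu$ is a contraction from $L^2(\nu)$ to $L^2(\nu')$. It is Hilbert--Schmidt, because $g^2\leq\Vert g\Vert_\infty g$ implies
\begin{equation}\label{HS}
\int\Vert f_y\Vert^2\,d\nu'(y)=\int_{\{\rho>0\}}\frac{g^2*\nu'}{\rho}\,dx\leq2\Vert g\Vert_\infty .
\end{equation}
Let $\tau_0$ be the squared norm of $K$ on functions with mean zero. Under (I) we have $\tau_0<1$. Otherwise, by compactness, $\Vert K\psi\Vert=\Vert\psi\Vert$ for a non-constant $\psi$. Then $\psi(U(B))$ is a function of $Y(B)$, and a sublevel set of $\psi$ violates (I). We put $\tau=(1+\tau_0)/2$ and
\[
u_N=\frac1n\sum_{i=1}^nf_{y_i}.
\]
From now on $\Pi_l$ is the projection in $L^2(\nu)$.

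\begin{lemma}\label{suff}
Assume (I). Let $\mu_N=q_N\nu$ be random probability measures such that $\Vert q_N-1\Vert_\infty$ is bounded by a non-random sequence tending to $0$. Suppose that $h_N=\sqrt n(u_N-q_N)$ is bounded in probability in $L^2(\nu)$ and that
\begin{equation}\label{tight}
\lim_{l\to\infty}\limsup_{N\to\infty}\Prob\big(\Vert(I-\Pi_l)h_N\Vert>\delta\big)=0\quad\text{for all }\delta>0.
\end{equation}
Let $\mathcal{L}_N=dP_{\mathbf{y}}/d\mu_N^n$, and let $\mathcal{E}_{N,r}$ be its distance in $L^2(\mu_N^n)$ from the symmetric polynomials of degree at most $r$. Then $\Vert\mathcal{L}_N\Vert_{L^2(\mu_N^n)}$ is bounded in probability, and
\[
\lim_{r\to\infty}\limsup_{N\to\infty}\Prob(\mathcal{E}_{N,r}>\delta)=0\quad\text{for all }\delta>0.
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{perm} with $\mu=\mu_N$ and $\phi_i=f_{y_i}/q_N-1$. The norms of $L^2(\mu_N)$ and $L^2(\nu)$ agree up to a factor $1+o(1)$. The vector $h=h_N/q_N$ differs from $h_N$ by $o(1)\Vert h_N\Vert$, so it is controlled by our assumptions.

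We have $\Vert T\Vert^{1/2}=\sup_{|c|=1}\Vert n^{-1/2}\sum c_i\phi_i\Vert$. This quantity, as well as $(\tr T)^{1/2}$ and the square root of the second term of \eqref{tails}, is a $1$-Lipschitz function of $(\phi_i)$ in the norm $(n^{-1}\sum\Vert\phi_i\Vert^2)^{1/2}$. By \eqref{HS} it therefore suffices to estimate the three quantities for $\phi_i=f_{y_i}-1$ in $L^2(\nu)$. In that case $\E\tr T\leq2\Vert g\Vert_\infty$, and
\[
\E\,\frac1n\sum_i\Vert(I-\Pi_l)\phi_i\Vert^2=\int\Vert(I-\Pi_l)f_y\Vert^2\,d\nu'(y)\to0,\qquad l\to\infty,
\]
because polynomials are dense in $L^2(\nu)$. For a polynomial $\psi$ with mean zero, $\langle T\psi,\psi\rangle=n^{-1}\sum K\psi(y_i)^2$ converges in probability to $\Vert K\psi\Vert^2\leq\tau_0\Vert\psi\Vert^2$. Hence $\Vert\Pi_lT\Pi_l\Vert\leq\tau_0+o(1)$ in probability for each $l$. By the Lipschitz property the same is true of $\Vert T\Vert$.

Thus the hypotheses of Lemma \ref{perm} hold for large $N$ with probability as close to one as we wish, if we choose first $M$, then $\delta'$, and then $l$.
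\end{proof}

\section{Central limit theorem}

In this section $P_N$ is the law of $\xi_N$, $Q_N=\nu^n$ and $Z_{N,j}=n^{-1/2}\xi(A_j)$. The first coordinate $Z_{N,1}$ is a multiple of the centered arithmetic mean of the eigenvalues. No relation between the sequences $(C_k)$ and $(n_k)$ is assumed.

\begin{theorem}\label{main}
Suppose that the density of $\varepsilon(B)$ has bounded variation. The sequences $P_N$ and $Q_N$ are mutually contiguous if and only if (I) holds and
\begin{equation}\label{series}
\sum_{k\geq0}C(B_k)^2m(B_k)=\lambda_0^2\sum_{k\geq0}a_k^2v_k<\infty .
\end{equation}
More precisely, we have the following.
\begin{enumerate}
\item Assume (I) and \eqref{series}, and fix $B^o\in H_0$. Then the limits
\[
\Sigma_{ij}=\lim_{N\to\infty}\sum_{B\in H_0:\,B\subseteq B^o_N}\E\big[A_i(U(B^o))A_j(U(B))\big]
\]
exist, the centered Gaussian measure $\gamma^*$ with covariance $\Sigma$ is equivalent to $\gamma$, and \eqref{CLT} holds for all cylinder functions. Moreover,
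\[
\Vert P_N-Q_N\Vert_{TV}\to\Vert\gamma^*-\gamma\Vert_{TV}\in(0,2),\qquad D(P_N\Vert Q_N)\to D(\gamma^*\Vert\gamma)<\infty .
\]
\item If \eqref{series} fails, then $\Vert P_N-\mu_N^n\Vert_{TV}\to2$ for every sequence of non-random probability measures $\mu_N$ on $[-1,1]$.
\item If (I) fails, then $Q_N$ is not contiguous to $P_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar v_k=\min\{v_k,n\}$. There are $n/\bar v_k$ balls of $H_k$ which meet $O$, and each of them contains $\bar v_k$ of the balls that contribute to $\xi_N$. We prove the first statement in three steps.

\medskip\noindent\textbf{Step 1: finitely many power sums.} Let $\psi$ be a polynomial. The derivative of $n^{-1/2}\xi_N(\psi)$ with respect to a variable $\varepsilon(B)$, $B\in H_k$, is at most $Cn^{-1/2}\bar v_ka_k$ in absolute value. The squares of these bounds add up to at most $C\sum v_ka_k^2$. By the bounded differences inequality, the centered variables $n^{-1/2}(\xi_N(\psi)-n\nu(\psi))$ are uniformly sub-Gaussian. The same holds with $Y(B)$ in place of $U(B)$.

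Replace $U(B)$ by $\sum_{k\leq l}a_k\varepsilon(B_k)$. The Efron--Stein inequality, with the same computation of derivatives, bounds the variance of the resulting change of $n^{-1/2}\xi_N(\psi)$ by
\[
C\Big(\sum_{k>l}a_k\Big)^2\sum_{k\leq l}v_ka_k^2+C\sum_{k>l}v_ka_k^2 .
\]
This tends to $0$ as $l\to\infty$, uniformly in $N$. The truncated statistic is a normalized sum of $n/v_l$ bounded i.i.d.\ variables. Hence under $P_N$ the vector $Z_N^r$ converges in law, together with its covariance, to a centered Gaussian vector. By homogeneity the limit covariance is $\Sigma$.

Next we apply Lemma \ref{local} conditionally on $\mathbf{y}$. The conditional covariance of $Z_N^r$ is the average of a matrix polynomial over the points $y_i$. It therefore converges in probability to a constant matrix $\Gamma\geq cI$. Thus the law of $Z_N^r$ is within $o(1)$ in total variation of a mixture of translates of $\mathcal{N}(0,\Gamma)$. Such mixtures have uniformly bounded and uniformly Lipschitz densities, so for them weak convergence implies convergence in total variation. Therefore $Z_N^r$ converges in total variation to $\gamma_r^*$, and $\gamma_r^*$ is non-degenerate. Under $Q_N$ Lemma \ref{local} applies directly. This is property (a) of Lemma \ref{transfer}.

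\medskip\noindent\textbf{Step 2: approximate sufficiency.} We check the assumptions of Lemma \ref{suff} with $q_N=1$. Fix $B\in H_0$. Let $\rho_k$ be the density of $\sum_{i<k}a_i\varepsilon(B_i)$ and let $Y_k=\sum_{i\geq k}a_i\varepsilon(B_i)$. For $k\geq1$ the conditional expectation of $f_{Y(B)}$ given $\varepsilon(B_i)$, $i\geq k$, is $\rho_k(\cdot-Y_k)/\rho$. By \eqref{HS} and reverse martingale convergence,
\[
f_{Y(B)}-1=\sum_{k\geq1}\Delta(B_k),\qquad\Delta(B_k)=\frac{\rho_k(\cdot-Y_k)-\rho_{k+1}(\cdot-Y_{k+1})}{\rho}.
\]
The vector $\Delta(B_k)$ depends only on the variables attached to $B_k$ and its ancestors, and its average over $\varepsilon(B_k)$ is zero. Hence the vectors belonging to different balls are orthogonal in $L^2(\Prob;L^2(\nu))$. For any bounded operator $J$ on $L^2(\nu)$ we get
\begin{equation}\label{orth}
\E\Vert Jh_N\Vert^2=\sum_{k\geq1}\bar v_k\,\E\Vert J\Delta(B_k)\Vert^2 .
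\end{equation}

Since the noise density has bounded variation, $\rho_3''$ is the convolution of two finite measures and a bounded function. Thus $\Vert\rho_k''\Vert_\infty\leq C$ for all $k\geq3$. As $\rho_k\geq0$, it follows that $(\rho_k')^2\leq2C\rho_k$. So the functions $\sqrt{\rho_k}$ are uniformly Lipschitz, and
\[
(\rho_k(x-t)-\rho_k(x-t'))^2\leq C|t-t'|^2\big(\rho_k(x-t)+\rho_k(x-t')\big).
\]
Let $Y_k'$ be obtained from $Y_k$ by resampling $\varepsilon(B_k)$. Using $\E\rho_k(x-Y_k)=\rho(x)$ we find, for $k\geq3$,
\[
\E\Vert\Delta(B_k)\Vert^2=\frac12\int_{\{\rho>0\}}\frac{\E(\rho_k(x-Y_k)-\rho_k(x-Y_k'))^2}{\rho(x)}\,dx\leq Ca_k^2 .
\]
Now \eqref{series}, \eqref{orth} and dominated convergence yield
\begin{equation}\label{hbound}
\sup_N\E\Vert h_N\Vert^2<\infty,\qquad\lim_{l\to\infty}\sup_N\E\Vert(I-\Pi_l)h_N\Vert^2=0.
\end{equation}
Thus Lemma \ref{suff} applies.

The density $\ell_N=dP_N/dQ_N$ is the average of $\mathcal{L}_N$ over $\mathbf{y}$. Replace $\mathcal{L}_N$ by its best symmetric polynomial approximation of degree at most $r$ when $\mathcal{E}_{N,r}\leq\delta$, and by $0$ otherwise. This gives a measure of order $r$ within $\delta+\Prob(\mathcal{E}_{N,r}>\delta)$ of $P_N$. Property (b) follows, and Lemma \ref{transfer} gives contiguity, equivalence and \eqref{CLT}. Taking $F=1$ we get the limit of the total variation distance. It is positive because $\Sigma_{11}=\mathrm{Var}(\varepsilon)\sum a_k^2v_k$ exceeds $\nu(A_1^2)=\mathrm{Var}(\varepsilon)\sum a_k^2$.

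\medskip\noindent\textbf{Step 3: relative entropy.} We first show that the random variables $D(P_{\mathbf{y}}\Vert Q_N)$ are uniformly integrable. Let $\mu=u_N\nu$. The mean of $\xi$ under $P_{\mathbf{y}}$ is $n\mu$, whence
\[
D(P_{\mathbf{y}}\Vert Q_N)=D(P_{\mathbf{y}}\Vert\mu^n)+nD(\mu\Vert\nu)\leq\log\Vert\mathcal{L}\Vert^2_{L^2(\mu^n)}+\Vert h_N\Vert^2,\qquad\mathcal{L}=\frac{dP_{\mathbf{y}}}{d\mu^n}.
\]
The variables $\langle h_N,A_j\rangle=\E(Z_{N,j}\mid\mathbf{y})$ have bounded fourth moments by Step 1. Together with \eqref{hbound} this shows that $\Vert h_N\Vert^2$ is uniformly integrable.

For the other term we use Lemma \ref{perm} with the reference measure $\mu$. Now $h=0$. Jensen's inequality gives $\Vert T\Vert\leq1$, and as in \eqref{HS} we have $\tr T\leq2\Vert g\Vert_\infty$. Take $\kappa=1$ and $b=1-1/(2n)$ in \eqref{key}. Since $1-bt\geq(1-b)^t$ for $0\leq t\leq1$, we obtain
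\[
\Vert\mathcal{L}\Vert^2_{L^2(\mu^n)}\leq2e^2\sqrt{n+1}\,(2n)^{\tr T}.
\]
So $\log\Vert\mathcal{L}\Vert^2_{L^2(\mu^n)}$ is always at most $C\log n$, and it is at most $C$ when $\Vert T\Vert\leq\tau$. It is therefore enough to prove that $\Prob(\Vert T\Vert>\tau)=O(1/n)$.

Let $\pi$ be the empirical distribution of $\mathbf{y}$ and let $\rho_\pi=g*\pi$. The norm of $T$ equals the norm of the integral operator on $L^2(dx)$ with the kernel
\[
t_\pi(x,x')=\frac{\int g(x-y)g(x'-y)\,d\pi(y)}{\sqrt{\rho_\pi(x)\rho_\pi(x')}}-\sqrt{\rho_\pi(x)\rho_\pi(x')},
\]
where $0/0=0$. For every probability measure $\pi$ on the support of $\nu'$, this kernel is bounded by $\Vert g\Vert_\infty$ and vanishes a.e.\ outside $\{\rho>0\}^2$. Let such measures $\pi$ tend weakly to $\nu'$. Translation is continuous in $L^1$, so both $\rho_\pi$ and the numerator converge in $L^1$. Hence $t_\pi\to t_{\nu'}$ in measure, and thus in $L^2$. The operator with kernel $t_{\nu'}$ has norm $\tau_0$. Consequently $\Vert T\Vert\leq\tau$ as soon as finitely many moments of $\pi$ are close enough to those of $\nu'$. By Step 1 these moments have variance $O(1/n)$. This proves uniform integrability.

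Now write $x\log x=x\log\min\{x,M\}+x\log^+(x/M)$, where $M\geq1$. The first function has modulus of continuity $C_M(t+\sqrt t)$. Approximating $G=d\gamma^*/d\gamma$ by cylinder functions and using \eqref{CLT} and (a), we get
\[
\int\ell_N\log\min\{\ell_N,M\}\,dQ_N\to\int G\log\min\{G,M\}\,d\gamma .
\]
As $M\to\infty$ the right-hand side increases to $D(\gamma^*\Vert\gamma)$. The second function is non-negative and convex, so
\[
0\leq\int\ell_N\log^+(\ell_N/M)\,dQ_N\leq\E\min\Big\{M^{-1}\Vert\mathcal{L}_N\Vert^2_{L^2(Q_N)},\ D(P_{\mathbf{y}}\Vert Q_N)+1\Big\}.
\]
By Lemma \ref{suff} and uniform integrability, the upper limit in $N$ of this expression tends to $0$ as $M\to\infty$. Thus $D(P_N\Vert Q_N)\to D(\gamma^*\Vert\gamma)$. The limit is finite because $D(P_N\Vert Q_N)\leq\E D(P_{\mathbf{y}}\Vert Q_N)\leq C$.

\medskip\noindent\textbf{The converse statements.} We have $n^{-1/2}\sum U(B)=\sum_Tc_T\varepsilon(T)$, where $T$ runs over balls and $\sigma_N^2=\sum c_T^2=\sum\bar v_ka_k^2$. If \eqref{series} fails then $\sigma_N\to\infty$. For those $N$ for which $\max c_T\geq\sqrt{\sigma_N}$, the density of the sum is at most $C/\sqrt{\sigma_N}$. Along the remaining $N$, Lindeberg's theorem applies on the scale $\sigma_N$. In both cases the probability of an interval of a fixed length $2R$ tends to $0$, uniformly in its position. Under $\mu_N^n$ the same statistic is within $R$ of its mean with probability at least $1-R^{-2}$. This proves the second statement.

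Finally, let $E$ violate (I). Balls with a common parent have the same value $Y(B)$, so $\xi_N(E)$ is a.s.\ divisible by $n_1$. Under $Q_N$ the number $\xi(E)$ is binomial, and the probability of this event tends to $1/n_1$.
\end{proof}

\begin{remark}
Define an operator $\mathcal{S}$ on the mean zero subspace of $L^2(\nu)$ by $\langle(I+\mathcal{S})A_i,A_j\rangle=\Sigma_{ij}$. By the Feldman--H\'ajek theorem it is Hilbert--Schmidt. If $\sigma_i$ are its eigenvalues, the limit of the relative entropy equals $\frac12\sum_i(\sigma_i-\log(1+\sigma_i))$.

For $C(B)\asymp m(B)^{-\alpha}$, condition \eqref{series} means $\alpha>1/2$. Thus at $\alpha=1/2$ the arithmetic mean is still asymptotically normal \cite{BC}, while contiguity is already lost.
\end{remark}

Relation \eqref{CLT} transfers limit laws as well as negligible events. The next statement applies to microscopic and mesoscopic windows and to the edges of the band.

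\begin{corollary}\label{poisson}
Under the assumptions of the first statement of Theorem \ref{main}, let $I_N$ be Borel sets with $\nu(I_N)\to0$. Then the total variation distance between the law of $\xi_N|_{I_N}$ and the law of the Poisson process with intensity $n\nu|_{I_N}$ tends to $0$.
\end{corollary}

\begin{proof}
For later use we argue under the hypotheses of Lemma \ref{transfer}, assuming that $\mu_{N,\vartheta}(I_N)\to0$ uniformly in $\vartheta$. Choose a Lipschitz function $F$ of $r$ coordinates, bounded and with $\Vert G-F\Vert_{L^1(\gamma)}<\delta$.

Under $Q_N$, replace every point which falls into $I_N$ by an independent point with law $\mu_{N,\vartheta}(\cdot\mid I_N^c)$. Given $\vartheta$, the new sample is independent of $\xi|_{I_N}$. The replacement changes $Z_N^r$ by a function of $\vartheta$ plus a vector whose second moment tends to $0$. Hence
\[
\E_{Q_N}\big(F(Z_N)\mid\vartheta,\xi|_{I_N}\big)-\E_{Q_N}\big(F(Z_N)\mid\vartheta\big)\to0\quad\text{in }L^1.
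\]
By (a) the second term tends to $\int F\,d\gamma$, which is within $\delta$ of $1$. By \eqref{CLT}, the laws of $(\vartheta,\xi|_{I_N})$ under $P_N$ and $Q_N$ differ by at most $2\delta+o(1)$. It remains to recall that the binomial law with parameters $(n,t)$ is within $2t$ of the Poisson law with mean $nt$, see \cite{BH}.
\end{proof}

\section{The $p$-adic example}\label{example}

Let $X=\mathbb{Q}_p$ and let $\mathcal{D}^\alpha$, $\alpha>0$, be the hierarchical Laplacian with eigenvalues $(p/\mathrm{diam}(B))^\alpha$. Then $n_k=p$ and $a_k=(1-a)a^k$, where $a=p^{-\alpha}$. In this section we assume (I). The density of $\varepsilon(B)$ is only required to be bounded.

By scaling we may keep the large ball fixed and let the horocycle descend. We call the $n=p^N$ balls of diameter $p^{-N}$ in $\mathbb{Z}_p$ the \emph{$N$-th generation}. For these balls
\[
\lambda(B,\omega)=a^{-N-1}(1+U(B)),\qquad U(B)=(1-a)\varepsilon(B)+aU(B').
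\]
The configuration $\xi_N$ of the $N$-th generation and the list $\mathbf{y}$ of the values $aU(B')$ have the same joint law as in Section \ref{prelim}. Let $\mathcal{F}_N$ be generated by the list $\mathbf{U}_N$ of all $U(B)$ of generations $0,\ldots,N$. After the substitution $y=ax$, the operator $K$ acts on $L^2(\nu)$ by $K\psi(x)=\E\psi(ax+(1-a)\varepsilon)$. The generating function of the $A_j$ shows that $KA_j=a^jA_j$.

\begin{lemma}\label{scores}
The density $\rho$ is smooth. The functions $s_j=(-1)^j\rho^{(j)}/(j!\rho)$ belong to $L^k(\nu)$ for all finite $k$, and $\langle s_j,\psi\rangle=\nu(\psi^{(j)})/j!$ for smooth $\psi$. In particular $\langle s_i,A_j\rangle=\delta_{ij}$ and $K^*s_j=a^js_j$.
\end{lemma}

\begin{proof}
Split the series defining $U=U(B)$ into $l$ independent parts, according to the residue of the index modulo $l$. The characteristic function of a part is $\prod_{i\geq0}\widehat g(a^{i_0+il}t)$. Let $\delta>0$. By the Riemann--Lebesgue lemma at least $c\log|t|-C_\delta$ of the factors are smaller than $\delta$ in absolute value, where $c>0$ does not depend on $\delta$. So the product decays faster than any power, and each part has a smooth compactly supported density.

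We use a theorem of Bobkov \cite{Bob}: if $f$ is the density of a sum of $k+1$ independent random variables with densities of bounded variation, then $\int|f'/f|^kf\,dx<\infty$. For $j\geq1$ take $l=j(k+1)$. We obtain $U=X_1+\ldots+X_j$ with independent summands, whose densities $f_i$ are smooth and satisfy $(f_i'/f_i)(X_i)\in L^k$. We have $\rho^{(j)}=f_1'*\cdots*f_j'$, and $f_i'$ vanishes where $f_i$ does. Hence $\rho^{(j)}=0$ a.e.\ on $\{\rho=0\}$, and
\[
(\rho^{(j)}/\rho)(U)=\E\Big(\prod_i(f_i'/f_i)(X_i)\Bigm|U\Big)\in L^k.
\]
The remaining assertions follow from integration by parts and the density of polynomials in $L^2(\nu)$.
\end{proof}

\paragraph{The random parameters.}
Let $\theta_j=\sqrt p\,a^j$ and $S_j(N)=p^{-N/2}\xi_N(A_j)$ for $j\geq1$. Then
\begin{equation}\label{AR}
S_j(N)=\theta_jS_j(N-1)+\eta_j(N),
\end{equation}
where the $\eta_j(N)$ are martingale differences with respect to $(\mathcal{F}_N)$, bounded in $L^2$. Hence
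\begin{equation}\label{growth}
\E S_j(N)^2\leq C_j(N+1)\max\{1,\theta_j\}^{2N}.
\end{equation}
We have $\theta_j>1$ exactly when $j<1/(2\alpha)$. For such $j$ the limit $W_j=\lim\theta_j^{-N}S_j(N)$ exists a.s.\ and in $L^2$, and
\begin{equation}\label{future}
S_j(N)-\theta_j^NW_j=-\sum_{k\geq1}\theta_j^{-k}\eta_j(N+k).
\end{equation}
Put $W=(W_j)_{1\leq j<1/(2\alpha)}$ and $d=\lfloor1/(2\alpha)\rfloor$. We call $\alpha$ \emph{critical} if $d=1/(2\alpha)$. Define a random vector in $\mathbb{R}^d$ by
\[
V_N=\begin{cases}W&\text{if $\alpha$ is not critical,}\\(W,\,S_d(N)+\zeta)&\text{if $\alpha$ is critical,}\end{cases}
\]
where $\zeta$ is an auxiliary independent standard normal variable.

\paragraph{The deformed density of states.}
For $w\in\mathbb{R}^d$ set $t=\sum_{j=1}^da^{jN}w_js_j$. Up to a negligible correction which makes it positive, our comparison density is
\[
(1+t)\rho=\rho+\sum_{j=1}^d\frac{(-a^N)^jw_j}{j!}\,\rho^{(j)}.
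\]
Precisely, let $\hat t=t\mathbf{1}_{\{|t|\leq1/(4N)\}}$, $q_{N,w}=1+\hat t-\nu(\hat t)$ and $\nu_{N,w}=q_{N,w}\nu$. This is a probability measure, and $|q_{N,w}-1|\leq1/(2N)$. For $|w|\leq N$, Lemma \ref{scores} gives $\Vert t\Vert_{L^k(\nu)}\leq C_kNa^N$ for every $k$. Taking $k>1/\alpha$ we get, uniformly in such $w$,
\begin{equation}\label{trunc}
\Vert q_{N,w}-1-t\Vert\leq\Vert t-\hat t\Vert\leq(4N)^{k-1}\Vert t\Vert^k_{L^{2k}(\nu)}=O(1/n).
\end{equation}
By \eqref{growth}, $\Prob(|V_N|\leq N)\to1$.

Fix $N_0\geq0$ and let $\vartheta=(\mathbf{U}_{N_0},V_N)$. Let $P_N$ be the law of $(\vartheta,\xi_N)$. Under $Q_N$ the parameter $\vartheta$ has the same law, and given $\vartheta=(\mathbf{u},w)$ the configuration has the law $\nu_{N,w}^n$. We set
\[
Z_{N,j}=n^{-1/2}\xi(A_j)-\theta_j^Nw_j\ \text{ for }j\leq d,\qquad Z_{N,j}=n^{-1/2}\xi(A_j)\ \text{ for }j>d.
\]

\begin{theorem}\label{padic}
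Let $\alpha>0$. Suppose that $\varepsilon(B)$ has a bounded density and that (I) holds. Let $\gamma^*$ be the centered Gaussian measure with covariance
\[
\Sigma_{ij}=\begin{cases}\dfrac{1-a^{i+j}}{|1-pa^{i+j}|}\,\nu(A_iA_j)&\text{if $i,j<\frac1{2\alpha}$ or $i,j>\frac1{2\alpha}$},\\[3mm]1&\text{if $i=j=\frac1{2\alpha}$},\\0&\text{otherwise.}\end{cases}
\]
Then $\gamma^*$ and $\gamma$ are equivalent, $P_N$ and $Q_N$ are mutually contiguous, and \eqref{CLT} holds for all cylinder functions. For $\alpha<1/2$ the vector $W$ has a density.
\end{theorem}

\begin{proof}
We verify the two properties of Lemma \ref{transfer}.

\medskip\noindent\textbf{Step 1: Gaussian innovations.} Fix $r>d$ and let $\eta(N)=(\eta_j(N))_{j\leq r}$. The entries of its covariance matrix given $\mathcal{F}_{N-1}$ are averages of fixed polynomials over the generation $N-1$. Their means are
\[
\Gamma_{ij}=(1-a^{i+j})\nu(A_iA_j).
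\]
We expand these polynomials in the basis $(A_j)$ and use \eqref{growth}. As $\theta_j<\sqrt p$, the conditional covariance tends to $\Gamma$ exponentially fast in $L^2$. By Lemma \ref{local}, $\Gamma$ is positive definite and
\[
\E\big\Vert\Law(\eta(N)\mid\mathcal{F}_{N-1})-\mathcal{N}(0,\Gamma)\big\Vert_{TV}\leq Ce^{-cN}.
\]
Replacing the innovations one at a time and summing the errors, we get for every $l$
\begin{equation}\label{gauss}
\big\Vert\Law(\mathbf{U}_l,\eta(l+1),\eta(l+2),\ldots)-\Law(\mathbf{U}_l)\otimes\mathcal{N}(0,\Gamma)^{\otimes\mathbb{N}}\big\Vert_{TV}\leq Ce^{-cl}.
\end{equation}

\medskip\noindent\textbf{Step 2: finitely many power sums.} We claim that
\begin{equation}\label{product}
\Law\big(\mathbf{U}_{N_0},W,N^{-1/2}V_{N,d},Z_N^r\big)\to\Law(\mathbf{U}_{N_0},W)\otimes\mathcal{N}(0,\Gamma_{dd})\otimes\gamma_r^*
\end{equation}
in total variation. Here the coordinate $V_{N,d}$ and the middle factor are present only for critical $\alpha$.

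Fix $l\geq N_0$ and suppose first that the innovations after time $l$ are independent Gaussian vectors, as in \eqref{gauss}. Given $\mathcal{F}_l$, the vector $(W,N^{-1/2}V_{N,d},Z_N^r)$ is then Gaussian. The conditional law of $W$ is non-degenerate and does not depend on $N$. For $j<1/(2\alpha)$ the coordinate $Z_{N,j}$ is given by \eqref{future}, for $j=1/(2\alpha)$ it equals $-\zeta$, and for $j>d$
\[
Z_{N,j}=\theta_j^{N-l}S_j(l)+\sum_{l<k\leq N}\theta_j^{N-k}\eta_j(k).
\]
Summing geometric series, we see that the conditional mean of $Z_N^r$ tends to $0$ and its covariance tends to $(\Sigma_{ij})_{i,j\leq r}$. This matrix is positive definite because $\Gamma$ is. The variable $\eta_i(k)$ enters $W_i$ with the coefficient $\theta_i^{-k}$, so the covariances between $W$ and $Z_N^r$ tend to $0$. In the critical case $N^{-1/2}V_{N,d}$ has mean $o(1)$, variance $\Gamma_{dd}+o(1)$, and covariance $O(N^{-1/2})$ with each of the other coordinates.

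Gaussian laws whose parameters converge to those of a non-degenerate Gaussian law converge in total variation. Integrating over $\mathcal{F}_l$, we get \eqref{product} for Gaussian innovations. By \eqref{gauss} it holds for the true innovations up to an error $Ce^{-cl}$, and we let $l\to\infty$. The same comparison shows that the law of $W$ is absolutely continuous.

Relation \eqref{product} implies (a) for $P_N$. Under $\nu_{N,w}^n$ with $|w|\leq N$, the mean of $Z_N^r$ is $O(n^{-1/2})$ by \eqref{trunc} and Lemma \ref{scores}. Its covariance tends to that of $\gamma_r$, uniformly in $w$. Thus Lemma \ref{local} gives (a) for $Q_N$.

\medskip\noindent\textbf{Step 3: the assumptions of Lemma \ref{suff}.} For $\psi\in L^2(\nu)$ we have
\[
\langle u_N,\psi\rangle=p^{-N}\E(\xi_N(\psi)\mid\mathcal{F}_{N-1}),\qquad\langle u_{N+1},\psi\rangle=p^{-N}\xi_N(K\psi).
\]
By conditional independence, $e_N=p^{N/2}(u_{N+1}-K^*u_N)$ satisfies $\E\langle e_N,\psi\rangle^2\leq\Vert K\psi\Vert^2$. Hence $\E\Vert e_N\Vert^2$ and $\E\Vert(I-\Pi_l)e_N\Vert^2$ are bounded by the squared Hilbert--Schmidt norms of $K$ and $K(I-\Pi_l)$ respectively.

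By Lemma \ref{scores}, the operator $\mathsf{R}u=u-\sum_{j=0}^d\langle u,A_j\rangle s_j$ is a bounded projection which commutes with $K^*$. Its range is the orthogonal complement of $A_0,\ldots,A_d$. An eigenvector of $K^*$ in this range is not orthogonal to some $A_j$ with $j>d$, so its eigenvalue is $a^j$. Since $K^*$ is compact, the spectral radius of $\sqrt p\,K^*$ on the range is at most $\theta_{d+1}<1$. The vectors $\tilde u_N=p^{N/2}\mathsf{R}u_N$ satisfy
\[
\tilde u_{N+1}=\sqrt p\,K^*\tilde u_N+\sqrt p\,\mathsf{R}e_N .
\]
It follows that $\sup_N\E\Vert\tilde u_N\Vert^2<\infty$. The operators $K^*$ and $I-\mathsf{R}$ are compact, so the same recursion gives $\sup_N\E\Vert(I-\Pi_l)\tilde u_N\Vert^2\to0$ as $l\to\infty$.

Let $q_N=q_{N,V_N}$. On the event $|V_N|\leq N$, \eqref{trunc} yields
\begin{equation}\label{expansion}
h_N=\sqrt n(u_N-q_N)=\tilde u_N+\sum_{j=1}^d\big(\theta_jS_j(N-1)-\theta_j^NV_{N,j}\big)s_j+O(n^{-1/2}).
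\end{equation}
By \eqref{AR} the coefficient of $s_j$ equals $Z_{N,j}-\eta_j(N)$, which is bounded in $L^2$. Hence $h_N$ is bounded in probability and satisfies \eqref{tight}.

\medskip\noindent\textbf{Step 4: approximate sufficiency.} The vector $V_N$ is not $\mathcal{F}_{N-1}$-measurable, so we need its joint law with $\xi_N$. Let $\varphi$ be the density of $\gamma_d^*$ and let $\Theta_N=\prod_{j=1}^d\theta_j^N$. For $d=0$ both are understood to be $1$. By \eqref{future} and \eqref{gauss} with $l=N$, the law of $(\mathbf{U}_N,Z_N^d)$ is within $o(1)$ of $\Law(\mathbf{U}_N)\otimes\gamma_d^*$. Also $V_{N,j}=\theta_j^{-N}(S_j(N)-Z_{N,j})$. Therefore the law of $(\mathbf{U}_{N-1},V_N,\xi_N)$ is within $o(1)$ of
\begin{equation}\label{joint}
\varphi\big(Z_N^d(w,\xi)\big)\,\mathcal{L}_{\mathbf{u},w}(\xi)\ \Prob(\mathbf{U}_{N-1}\in d\mathbf{u})\,\Theta_N\,dw\ \nu_{N,w}^n(d\xi),\qquad\mathcal{L}_{\mathbf{u},w}=\frac{dP_{\mathbf{y}}}{d\nu_{N,w}^n}.
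\end{equation}

Let $\delta>0$. Choose $M$ such that the coefficients in \eqref{expansion} all lie in $[-M,M]$ with probability at least $1-\delta$. Put $\delta_1=\delta/((2M)^d\Vert\varphi\Vert_\infty)$. Call a pair $(\mathbf{u},w)$ \emph{good} if
\begin{itemize}
\item $|\theta_jS_j(N-1)-\theta_j^Nw_j|\leq M$ for all $j\leq d$, and
\item $\mathcal{L}_{\mathbf{u},w}$ is within $\delta_1$ in $L^2(\nu_{N,w}^n)$ of its projection onto the symmetric polynomials of degree at most $r$.
\end{itemize}
By Lemma \ref{suff} there is $r>d$ such that, for large $N$, the pair $(\mathbf{U}_{N-1},V_N)$ is good with probability at least $1-2\delta$.

We restrict \eqref{joint} to good pairs, at the cost of $2\delta+o(1)$. Then we replace $\mathcal{L}_{\mathbf{u},w}$ by its projection. For each $\mathbf{u}$ the good $w$ have $\Theta_N\,dw$-measure at most $(2M)^d$, so this costs at most $\delta$. Finally we integrate out the generations $N_0+1,\ldots,N-1$. Since $\nu_{N,w}$ does not depend on them, we obtain a measure of order $r$ within $3\delta+o(1)$ of $P_N$. This is (b), and the proof is complete.
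\end{proof}

\begin{remark}
The proof of Corollary \ref{poisson} now shows that, whenever $\nu(I_N)\to0$, the process $\xi_N|_{I_N}$ is within $o(1)$ in total variation of a Poisson process with the random intensity $n\nu_{N,V_N}|_{I_N}$. Suppose that $\nu(I_N)=O(n^{-\beta})$ with $\beta>\max\{0,1-2\alpha\}$. For $|w|\leq N$ and large $k$, H\"older's inequality and \eqref{trunc} give
\[
n\int_{I_N}(q_{N,w}-1)^2\,d\nu\leq CN^2n^{1-2\alpha-\beta(1-1/k)}+o(1)\to0.
\]
The left-hand side bounds the squared Hellinger distance between the Poisson processes on $I_N$ with intensities $n\nu_{N,w}$ and $n\nu$. So the random intensity may be replaced by $n\nu$. Taking $\beta=1$ we get Poisson approximation in windows of length $O(1/n)$ for every $\alpha>0$, under the assumptions of Theorem \ref{padic}. The question of going below the range $\alpha>1$ was raised in \cite{BBP}.
\end{remark}

\paragraph{High energies.}
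The functions with mean zero supported in $\mathbb{Z}_p$ form an invariant subspace of the perturbed operator. Its spectrum on this subspace is discrete, with counting measure $(p-1)\Xi$, where $\Xi=\sum_{B\subseteq\mathbb{Z}_p}\delta_{\lambda(B,\omega)}$. The bands of different generations may overlap. The information which can be read from arbitrarily high eigenvalues is the $\sigma$-field
\[
\mathcal{T}=\bigcap_{R>0}\sigma\big(\Xi|_{(R,\infty)}\big).
\]

\begin{theorem}\label{tail}
Under the assumptions of Theorem \ref{padic}, $\mathcal{T}$ coincides up to null sets with the $\sigma$-field generated by $W_j$, $1\leq j<1/(2\alpha)$. In particular, $\mathcal{T}$ is trivial if and only if $\alpha\geq1/2$.
\end{theorem}

\begin{proof}
Let $E\in\mathcal{T}$. For every $N$ the event $E$ is determined by $\xi_N,\xi_{N+1},\ldots$. By the branching property $\Prob(E\mid\mathcal{F}_N)=b_N(\xi_N)$ for a function $0\leq b_N\leq1$. Moreover, $b_N(\xi_N)\to\mathbf{1}_E$ in $L^1$.

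Fix $N_0$ and $\delta>0$, and choose a cylinder function $F$ with $\Vert\gamma^*-F\gamma\Vert_{TV}<\delta$. Put
\[
\tilde b_N(w)=\int b_N(\xi)F(Z_N(w,\xi))\,\nu_{N,w}^n(d\xi).
\]
By Theorem \ref{padic}, for large $N$ and all $\chi=\chi(\mathbf{U}_{N_0},W)$ with $|\chi|\leq1$,
\[
\big|\E\chi\,b_N(\xi_N)-\E\chi\,\tilde b_N(V_N)\big|\leq\delta .
\]
For critical $\alpha$, \eqref{product} allows us to integrate out the last coordinate of $V_N$, with an error $o(1)$ uniform in $\chi$. So in all cases, for large $N$, $\E(b_N(\xi_N)\mid\mathbf{U}_{N_0},W)$ is within $2\delta$ in $L^1$ of a function of $W$. Letting $N\to\infty$ and $\delta\to0$, we see that $\Prob(E\mid\mathbf{U}_{N_0},W)$ is a.s.\ a function of $W$. Letting $N_0\to\infty$ we get the same for $\mathbf{1}_E$.

It remains to recover $W$ from $\Xi$. Let $W_0=1$. By Step 3 of the previous proof, \eqref{growth} and \eqref{future}, every smooth $\psi$ satisfies
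\[
\xi_N(\psi)=\sum_{0\leq j<1/(2\alpha)}(pa^j)^NW_j\,\frac{\nu(\psi^{(j)})}{j!}+O\big(\sqrt{Np^N}\big)\quad\text{in }L^2(\Prob).
\]
Let $f\in C_c^\infty(0,\infty)$. Only a bounded number of generations $N+k$ contribute to $\int f(a^{N+1}x)\,d\Xi(x)$. Applying the last formula to them, with $\psi(x)=f(a^{-k}(1+x))$, we obtain
\begin{equation}\label{weyl}
\int f(a^{N+1}x)\,d\Xi(x)=\sum_{0\leq j<1/(2\alpha)}(pa^j)^NW_j\,\frac{\mathcal{M}(f^{(j)})}{j!}+O\big(\sqrt{Np^N}\big),
\end{equation}
where $\mathcal{M}$ is the measure on $(0,\infty)$ given by $\mathcal{M}(f)=\sum_{k\in\mathbb{Z}}p^k\E f(a^{-k}(1+U))$.

We have $\mathcal{M}((0,R])\asymp R^{1/\alpha}$. So for $1\leq j<1/(2\alpha)$ the density of $\mathcal{M}$ is not a polynomial of degree less than $j$, and $\mathcal{M}(f^{(j)})\neq0$ for some $f$. Since $pa^j>\sqrt p$, formula \eqref{weyl} expresses $W_j$ as an $L^2$-limit of functions of $W_1,\ldots,W_{j-1}$ and of $\Xi|_{(R,\infty)}$, for any $R$. By induction on $j$, each $W_j$ is a.s.\ equal to a $\mathcal{T}$-measurable variable. For $\alpha<1/2$ the variable $W_1$ has a density, which gives the last assertion.
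\end{proof}

\end{document}
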